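# Integrated Beta without Exogeneity: Identification and Rate-Optimal Inference Using Rough Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the integrated beta of a continuous-time regression whose residual may covary with the market, as it does under persistent pricing errors, an imperfect market proxy, or feedback. Existing high-frequency beta estimators are then inconsistent. We let beta and the unknown covariance be continuous semimartingales, and we use no external instrument. We first show that the integrated beta is identified if and only if the market variance is nowhere a semimartingale. We then construct an estimator from $m$ prices contaminated by jumps and dependent microstructure noise. When volatility is rough with Hurst index $H<1/2$, the estimator converges at the rate $m^{-(1-H)/4}$ and obeys a feasible central limit theorem. Its tuning does not involve $H$, and leverage is unrestricted. A matching lower bound shows that this rate is minimax optimal. Finally, we obtain root-$n$ inference for the daily dynamics of beta from $n$ trading days.

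## 1 Introduction

The market beta of an asset records how strongly its price responds to the market, and it changes even within a trading day. High-frequency data make it possible to measure its daily average, the integrated beta. For prices observed without noise, the theory was developed by Barndorff-Nielsen and Shephard (2004), Mykland and Zhang (2009), Jacod and Rosenbaum (2013), and Aït-Sahalia et al. (2020). Chen (2018) allowed for serially uncorrelated microstructure noise. Kim et al. (2022) and Oh et al. (2024) allowed for price-dependent and autocorrelated noise and obtained the rate $m^{-1/4}$ from $m$ intraday observations. They used their estimator to fit an ARMA-type model for daily betas, the dynamic realized beta (DR Beta) model.

All of these procedures rest on the ratio of a covariance to a variance. That ratio is beta only when the residual has no covariation with the market. Recent work, such as Kolokolov and Yu (2026), maintains this exogeneity condition. The condition also limits how robust such procedures can be to noise. An error that dies out within a few ticks can be averaged away. An error that persists as a diffusion enters the spot covariance matrix and causes a bias at every sampling frequency. Slowly corrected mispricing is of the second kind, and so is the gap between an index and the true market portfolio (Roll, 1977). Thus, a basic question is whether a time-varying beta can be measured at all without exogeneity.

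For constant coefficients and long samples, changes in volatility can replace an instrument. See Sentana and Fiorentini (2001), Rigobon (2003), and Lewis (2021), and see Prono (2011) for market betas. These arguments require the coefficient to stay fixed while volatility moves. In spatial statistics, Datta and Stein (2025) studied when relative smoothness identifies a constant slope between confounded Gaussian fields. The uniqueness of derivatives along a truly rough path (Friz and Shekhar, 2013) expresses a related idea. In our problem, the slope and the confounding term are both diffusions. They may be driven by the same shocks as volatility, and volatility is itself latent.

In this paper, we answer the question in three steps.

First, we give a necessary and sufficient condition for identification: the market variance must be nowhere a semimartingale. Beta is therefore lost under classical stochastic volatility, but it is identified under the rough volatility of Gatheral et al. (2018).

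Second, we construct an estimator with the rate $m^{-(1-H)/4}$, prove a studentized central limit theorem, and show that no estimator has a better rate. For $H=0.1$, dropping exogeneity changes the exponent only from $0.25$ to $0.225$.

Third, we show that the DR Beta parameters can still be estimated as accurately, to first order, as if the daily betas were observed.

The construction borrows from the arbitrage theory of fractional Brownian motion (Rogers, 1997). Regard the market variance as the price of a fictitious asset. If it is not a semimartingale, vanishingly small positions in it can earn a gain of order one. We choose the positions so that the gain tracks calendar time. The same positions, held in the spot covariance, then earn the integrated beta, while every semimartingale contamination earns almost nothing.

Section 2 sets out the model and the identification theorem. Section 3 presents the estimator and its theory, and Section 4 concludes. The Appendix contains the proofs.

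## 2 Diffusion regression models without exogeneity

Let $X=(X_1,X_2)^\top$ be the log prices of the market and an asset, defined on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. The superscripts $c$ and $d$ mark continuous and jump parts. On the trading day $[0,1]$, we consider

$$
dX^c_{2,t}=\beta_t\,dX^c_{1,t}+dV_t,\qquad d[X_1^c,X_1^c]_t=\sigma_t^2\,dt,\qquad d[V,X_1^c]_t=\alpha_t\,dt. \tag{2.1}
$$

The target is $I\beta=\int_0^1\beta_t\,dt$. The spot covariance matrix $\Sigma_t$ of $X^c$ satisfies

$$
\Sigma_{11,t}=\sigma_t^2,\qquad \Sigma_{12,t}=\beta_t\sigma_t^2+\alpha_t. \tag{2.2}
$$

Exogeneity is the case $\alpha\equiv0$. Otherwise, the integrated beta estimators cited above target $I\beta+\int_0^1\alpha_t\sigma_t^{-2}dt$.

**Example 1 (persistent errors).** Let the efficient prices $X^*$ follow an exogenous regression with market variance $\sigma^{*2}$. Suppose that $X^c=X^*+U$, where $U$ is a continuous Itô semimartingale with $[U,X^*]=0$ and spot covariance $\Gamma$. Then (2.1) holds with the same beta, with $\sigma^2=\sigma^{*2}+\Gamma_{11}$, and with $\alpha=\Gamma_{12}-\beta\Gamma_{11}$.

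**Example 2 (feedback).** Let $dX_1^c=\pi\,dX_2^c+\sigma^*dW_1$ and $dV=q\,dW_2$, where $W_1,W_2$ are independent Brownian motions and $\pi_t\beta_t\ne1$. Then $\alpha=\pi q^2/(1-\pi\beta)$.

At each time, (2.2) is one equation in two unknowns. The only restriction we place on the unknowns for identification is that they are continuous semimartingales.

**Definition 1.** Let $\Pi$ be a law on the positive continuous functions on $[0,1]$.

(a) $\mathcal M(\Pi)$ is the class of models (2.1), on arbitrary filtered spaces, in which $\sigma^2$ is adapted with law $\Pi$ and $X^c,\beta,\alpha$ are continuous semimartingales.

(b) The integrated beta is *identified* in $\mathcal M(\Pi)$ if any two members with the same law of $X^c$ have the same law of $(X^c,I\beta)$.

(c) $\Pi$ is *nowhere a semimartingale* if there are no $s<t$ and Borel set $E$ with $\Pi(E)>0$ such that, under $\Pi(\cdot\mid E)$, the coordinate process is a semimartingale on $[s,t]$ in its own filtration.

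**Theorem 1.** *The integrated beta is identified in $\mathcal M(\Pi)$ if and only if $\Pi$ is nowhere a semimartingale. In that case the whole path of $\beta$ is identified.*

When $\sigma^2$ is a semimartingale, the pairs $(\beta,\alpha)$ and $(\beta+1,\alpha-\sigma^2)$ cannot be distinguished. Theorem 1 shows that local versions of this are the only obstruction. Its condition holds for $\sigma^2=\exp(B^H)$, where $B^H$ is a fractional Brownian motion, whenever $H\ne1/2$. Indeed, on every interval the quadratic variation is infinite if $H<1/2$. If $H>1/2$, it is zero while the total variation is infinite.

**Remark 1.** The restriction concerns the covariance $\alpha$, and not the correlation. Any part of the confounding that is proportional to $\sigma^2$ is absorbed into beta. In Example 1, it suffices that $\Gamma_{11}$ and $\Gamma_{12}$ be continuous semimartingales. The idiosyncratic volatility of the asset may be rough.

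## 3 Statistical inferences

At the times $t_i=i/m$, $i=1,\ldots,m$, we observe

$$
Y_{a,i}=X_{a,t_i}+\vartheta_{a,t_i}\chi_{a,i},\qquad a=1,2. \tag{3.1}
$$

This is the noise structure of Jacod et al. (2019) and Kim et al. (2022). Persistent errors are already included in $X$.

**Assumption 1.**

(a) For a multivariate Brownian motion $W$, each $P\in\{X_1^c,X_2^c,\beta,\alpha,\vartheta_1,\vartheta_2\}$ satisfies $dP_t=\mu_t^Pdt+\nu_t^PdW_t$. The coefficients are progressively measurable and continuous in probability. They and $\beta_0,\alpha_0,\vartheta_{1,0},\vartheta_{2,0}$ have moments of every order, bounded uniformly in $t$.

(b) $X_t^d=\sum_{s\le t}(X_s-X_{s-})$, and for some $r\in(0,1)$ the sum $\sum_{s\le1}|X_s-X_{s-}|^r$ has moments of every order.

**Assumption 2.** The sequence $(\chi_i)$ is strictly stationary, centered, and independent of $\mathcal F_1$, with moments of every order. The maximal correlation $\rho_n$ between $\sigma(\chi_i:i\le0)$ and $\sigma(\chi_i:i\ge n)$ satisfies $\rho_n\le Cn^{-v}$ for some $v>1/2$.

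**Assumption 3.** There are $H\in(0,1/2)$, $\varepsilon>0$, a standard fractional Brownian motion $B^H$, a process $\eta$, and a finite random variable $A$, all $\mathcal F_1$-measurable, such that for $0\le s\le t\le1$,

$$
A^{-1}\le\eta_t\le A,\qquad |\eta_t-\eta_s|\le A|t-s|^{\varepsilon},\qquad
\bigl|\sigma_t^2-\sigma_s^2-\eta_s(B_t^H-B_s^H)\bigr|\le A|t-s|^{H+\varepsilon}.
$$

**Remark 2.** Assumption 3 says that $\sigma^2$ is controlled by $B^H$ in the sense of Gubinelli (2004). By Taylor's formula, it holds for $\sigma_t^2=F(B_t^H,U_t)$ when $F$ is $C^2$, $\partial_1F>0$, and $U$ is a vector process with Hölder paths of order above $H$. This covers the model of Gatheral et al. (2018), with smooth diurnal factors and with added continuous Itô terms as in Example 1.

The dependence among $B^H$, prices, beta, $\alpha$, and the noise scales is unrestricted. Kim et al. (2022) assume $v\ge4$ and zero covariation between beta and volatility. On the other hand, they use local boundedness where we use moments, and they allow jumps in volatility and in the noise scale.

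### 3.1 Non-parametric estimation: Volatility-instrumented beta

Let $k=\lfloor m^{1/2}\rfloor$, $L=\lfloor m^{1/4}\rfloor$, and $\lambda=\log m$, and fix $\varpi\in(0,(1-r)/2)$. Divide the observations into *blocks* of $2k$. The pre-averaged return (Jacod et al., 2009) of block $l$ is

$$
\xi_l=\psi^{-1/2}\sum_{i=1}^k\bigl(Y_{2k(l-1)+k+i}-Y_{2k(l-1)+i}\bigr),\qquad \psi=\frac{k(2k^2+1)}{3m}.
$$

Group the blocks into *windows* of $2L+1$. A window has length $h=2k(2L+1)/m\sim4m^{-1/4}$. Window $j$ is $I_j=(\tau_{j-1},\tau_j]$, where $\tau_j=jh$ and $j\le J=\lfloor1/h\rfloor$. In each window, set $\iota_l=0$ for the first block, $\iota_l=-1$ for the next $L$ blocks, and $\iota_l=1$ for the last $L$. Define

$$
\Delta_{a,j}=\frac1L\sum_{l\text{ in window }j}\iota_l\,\xi_{1,l}\,\xi_{a,l}\,\mathbf 1_{\{|\xi_l|\le L^\varpi\}},\qquad a=1,2.
$$

Thus $\Delta_{1,j}$ and $\Delta_{2,j}$ measure the changes in the variance and the covariance across the window. No correction for noise is made.

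Rough volatility tends to reverse its last move. We therefore use the instrument $s_j=-\operatorname{sgn}(\Delta_{1,j-1})$, with $s_1=1$ and $\operatorname{sgn}(0)=1$. Starting from $\widehat\beta_{J+1}=0$ and moving *backward* in time, define

$$
\widehat\beta_j=\widehat\beta_{j+1}+\lambda s_j\bigl(\Delta_{2,j}-\widehat\beta_{j+1}\Delta_{1,j}\bigr),\qquad
VIB=h\sum_{j=1}^J\widehat\beta_j. \tag{3.2}
$$

We call $VIB$ the volatility-instrumented beta. It has the form of an averaged stochastic approximation (Polyak and Juditsky, 1992), but the direction of time matters. To see why, define the forward recursion

$$
D_1=h,\qquad D_{j+1}=h+(1-\lambda s_j\Delta_{1,j})D_j,\qquad Z_j=\lambda s_jD_j. \tag{3.3}
$$

We show in Section A.3 that

$$
VIB=\sum_{j=1}^JZ_j\Delta_{2,j},\qquad \sum_{i=1}^jZ_i\Delta_{1,i}=\tau_{j+1}-D_{j+1}. \tag{3.4}
$$

The position $Z_j$ is known before window $j$ opens, and $D_j$ is the shortfall of its gain relative to calendar time. Put $\widehat\delta=\lambda\max_{j\le J+1}|D_j|$.

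**Theorem 2.** *Under Assumptions 1 and 2, whenever $h\le1$, we have for every $\delta>0$*

$$
\mathbb E\Bigl[(VIB-I\beta)^2\,\mathbf 1_{\{\widehat\delta\le\delta\}}\Bigr]\le C\delta^2 .
$$

*The constant $C$ depends only on $r$, $\varpi$, and the moment and mixing bounds.*

Theorem 2 does not assume roughness. It bounds the error by the observable quantity $\widehat\delta$, which measures the strength of identification in the sample at hand.

To state the limit law, let $R=\lim_n n^{-1}\operatorname{Var}(\sum_{i\le n}\chi_i)$ and define

$$
\widetilde\Sigma_{ab}=\Sigma_{ab}+3R_{ab}\vartheta_a\vartheta_b,\qquad
\widetilde\alpha=\widetilde\Sigma_{12}-\beta\widetilde\Sigma_{11}=\alpha+3\vartheta_1(R_{12}\vartheta_2-R_{11}\beta\vartheta_1).
$$

By Itô's formula, $\widetilde\alpha$ has the form in Assumption 1(a). Put

$$
\varphi_t=\widetilde\Sigma_{11,t}\nu_t^\beta+\nu_t^{\widetilde\alpha},\qquad
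\mathcal R_t^2=\tfrac12\det\widetilde\Sigma_t+\widetilde\alpha_t^2+\tfrac13|\varphi_t|^2 .
$$

Finally, let $\bar G_j=2\int_{j-1/2}^{j}(B_t^H-B^H_{t-1/2})\,dt$ for a fractional Brownian motion on $[0,2]$, and let

$$
\kappa_H=-\sqrt{2/\pi}\;\operatorname{Cov}(\bar G_1,\bar G_2)\big/\operatorname{Var}(\bar G_1)^{1/2}.
$$

This constant is positive, because increments of $B^H$ over disjoint intervals are negatively correlated when $H<1/2$.

**Theorem 3.** *Under Assumptions 1–3, the following hold as $m\to\infty$.*

*(a) With probability tending to one, $\widehat\delta\le CAh^{1-H}$. Hence $VIB-I\beta=O_{\mathbb P}(m^{-(1-H)/4})$. This bound is uniform over models that share $H,\varepsilon,r$ and the moment and mixing bounds, and for which $A$ is tight.*

*(b) With $\mathcal N$ standard normal and independent of $\mathcal F_1$,*

$$
h^{H-1}(VIB-I\beta)\to\sqrt S\,\mathcal N\quad\mathcal F_1\text{-stably},\qquad
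S=\frac1{\kappa_H^2}\int_0^1\frac{\mathcal R_t^2}{\eta_t^2}\,dt .
$$

The two recursions also supply a standard error.

**Proposition 1.** *Let $\widehat S=\sum_{j=1}^JD_j^2(\widehat\beta_j-\widehat\beta_{j+1})^2$. Under Assumptions 1–3, $h^{2H-2}\widehat S\to S$ in probability. Consequently, if $S>0$ almost surely,*

$$
\widehat S^{-1/2}(VIB-I\beta)\xrightarrow{d}N(0,1).
$$

The condition $S>0$ holds whenever $\Sigma$ is nonsingular. Neither the estimator nor its confidence interval requires an estimate of $H$, of the volatility of volatility, or of the noise autocovariances.

We next show that the rate cannot be improved. Take any positive process $\sigma^2$ that satisfies Assumption 3 and for which $\sigma_t$ and $\sigma_t^{-1}$ have uniformly bounded moments of every order. Let $W_1,W_2,\alpha$ be Brownian motions, with $\alpha_0\sim N(0,1)$, independent of each other and of $\sigma^2$. For $b\in[0,1]$, let $\mathbb P_b$ be the model with $X_0=0$, no jumps, i.i.d. $N(0,I_2)$ noise, and

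$$
\beta\equiv b,\qquad dX_{1,t}=\sigma_tdW_{1,t},\qquad dV_t=\alpha_t\sigma_t^{-1}dW_{1,t}+dW_{2,t}.
$$

These models satisfy Assumptions 1–3 with common constants.

**Theorem 4.** *There is $c>0$ such that*

$$
\liminf_{m\to\infty}\ \inf_T\ \sup_{b\in[0,1]}\mathbb P_b\bigl(|T-I\beta|\ge c\,m^{-(1-H)/4}\bigr)\ge\frac14,
$$

*where $T$ ranges over all functions of the observations and of the entire path of $\sigma^2$.*

Theorems 3(a) and 4 show that $m^{-(1-H)/4}$ is the minimax rate, and that one estimator attains it for all $H<1/2$. The lower bound holds for each fixed volatility law, even when beta is constant and the volatility path is revealed.

**Remark 3.** Without microstructure noise, take $k=1$ and $L=\lfloor m^{1/2}\rfloor$. The proofs apply with $\vartheta=0$ and $h\sim4m^{-1/2}$, and the minimax rate becomes $m^{-(1-H)/2}$.

**Remark 4.** Consistency does not need $\beta$ and $\alpha$ to be semimartingales. Suppose instead that their increments are $O(|t-s|^{H'})$ in every $L^q$, for some $H'\in(H,1/2]$. Then $VIB-I\beta=O_{\mathbb P}(h^{H'-H})$; see the end of Section A.5.

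### 3.2 Parametric estimation for the DR Beta model

Let $I\beta_i=\int_{i-1}^i\beta_tdt$. In the DR Beta model of Kim et al. (2022),

$$
I\beta_i=\mathfrak h_i(\theta_0)+\mathfrak e_i,\qquad
\mathfrak h_i(\theta)=a_0+\sum_{l=1}^{p}\gamma_l\,\mathfrak h_{i-l}(\theta)+\sum_{l=1}^{q}a_l\,I\beta_{i-l},
$$

where $\mathbb E[\mathfrak e_i\mid\mathcal F_{i-1}]=0$ and $\theta$ collects the coefficients. Let $VIB_i$ be the estimate for day $i$. Compute $\widehat{\mathfrak h}_i(\theta)$ from the same recursion, with $VIB$ in place of $I\beta$ and zero initial values. Let $\widehat\theta$ minimize $\sum_{i\le n}\{VIB_i-\widehat{\mathfrak h}_i(\theta)\}^2$ over $\Theta$.

**Assumption 4.**

(a) $\Theta$ is compact, $\sum_l|\gamma_l|<1$ on $\Theta$, and $\theta_0$ is an interior point.

(b) $(I\beta_i)$ is stationary and ergodic, and $\mathfrak h_1(\theta)=\mathfrak h_1(\theta_0)$ a.s. only if $\theta=\theta_0$. The matrix $\mathcal I=\mathbb E[\dot{\mathfrak h}_1\dot{\mathfrak h}_1^\top]$ is nonsingular, where $\dot{\mathfrak h}_i=\partial_\theta\mathfrak h_i(\theta_0)$.

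(c) Assumptions 1–3 hold on each day with common constants, and the daily variables $A$ have uniformly bounded moments of every order.

**Theorem 5.** *Under Assumption 4, let $n\to\infty$ with $n=O(m^{c})$ for some $c<(1-H)/2$. Then*

$$
\sqrt n\,(\widehat\theta-\theta_0)\xrightarrow{d}N\bigl(0,\ \mathcal I^{-1}\,\mathbb E[\mathfrak e_1^2\,\dot{\mathfrak h}_1\dot{\mathfrak h}_1^\top]\,\mathcal I^{-1}\bigr).
$$

This is the limit law of least squares applied to the true daily betas. For comparison, Kim et al. (2022) require $n\log n=o(m^{1/2})$ under exogeneity.

## 4 Conclusion

This paper determines when a time-varying beta can be recovered without exogeneity or external instruments. If beta and the confounding covariance are continuous semimartingales, recovery is possible exactly when the market variance is nowhere a semimartingale. Under rough volatility, a short recursion attains the minimax rate and gives valid confidence intervals. It also supports root-$n$ inference on the daily dynamics.

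The results concern rates and limit laws. We do not claim that the variance $S$ is the smallest possible, and we have not examined the numerical performance of the estimator. The efficiency bound, and the optimal rate for $H>1/2$, remain open.

## Appendix

The letter $C$ denotes constants that do not depend on $m$. We write $O_2$ and $o_2$ for bounds in $L^2$ that are uniform over blocks and windows. We write $O_*$ and $o_*$ for such bounds holding in every $L^q$, $q<\infty$. By interpolation, a term that is both $o_2(a_m)$ and $O_*(a_m)$ is $o_*(a_m)$.

### A.1 Proof of Theorem 1

Write $x=\sigma^2$ and $y=\Sigma_{12}$. A *strategy* on $[s,t]$ is a step process on a finite deterministic partition, whose value on each step is a Borel function of the path of $x$ up to the start of that step. Its gain $Z\cdot x$ is the corresponding finite sum. Let

$$
\mathcal K=\{(Z\cdot x)_t:|Z|\le1\}.
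$$

The Bichteler–Dellacherie theorem (Dellacherie and Meyer, 1982, VIII.80) states that $x$ is a semimartingale on $[s,t]$ if $\mathcal K$ is bounded in probability. Since $x$ is continuous, augmenting the filtration does not affect this condition. The following exhaustion argument is in the spirit of Brannath and Schachermayer (1999).

**Lemma 1.** *If $\Pi$ is nowhere a semimartingale, then for all $s<t$ and $n\ge1$ there is a strategy on $[s,t]$ with $|Z|\le1/n$ and $\Pi(|(Z\cdot x)_t|>1)\ge1-1/n$.*

**Proof.** Let $p_K=\sup_{f\in\mathcal K}\Pi(|f|>K)$, which decreases to a limit $p$. It suffices to show that $p=1$.

Choose $f_n\in\mathcal K$ such that $E_n=\{|f_n|>n\}$ satisfies $\Pi(E_n)\to p$. Let $f\in\mathcal K$. On $E_n\cup\{|f|>n\}$, the set of $w\in[0,1]$ with $|wf_n+(1-w)f|\le\sqrt n$ has length at most $2/(\sqrt n-1)$. Since $\mathcal K$ is convex, Fubini's theorem gives

$$
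\Pi(E_n\cup\{|f|>n\})\le p_{\sqrt n}+2/(\sqrt n-1).
$$

Therefore

$$
\sup_{f\in\mathcal K}\Pi(\{|f|>n\}\setminus E_n)\to0. \tag{A.1}
$$

Taking $f=f_{n'}$ with $n'\ge n$, and using $\Pi(E_n)\to p$, shows that $\mathbf 1_{E_n}$ is Cauchy in $L^1$. Write its limit as $1-\mathbf 1_E$, so that $\Pi(E)=1-p$. If $p<1$, then (A.1) makes $\mathcal K$ bounded in probability under $\Pi(\cdot\mid E)$. This contradicts the hypothesis. ∎

**Proof of Theorem 1.** *Sufficiency.* Fix $t\in(0,1]$ and apply Lemma 1 on $[t-1/n,t]$. Stop the strategy when its gain first reaches $\pm1$. Denote the stopped strategy by $Z^n$ and its gain by $G^n$. Then $|G^n|\le1$, and $|G_t^n|=1$ with probability at least $1-1/n$. Both are fixed functionals of $x$, and they are predictable in every member of $\mathcal M(\Pi)$.

Since $y=\beta x+\alpha$,

$$
(Z^n\cdot y)_t=\beta_tG_t^n-\int_{t-1/n}^tG_u^n\,d\beta_u+\int_{t-1/n}^tZ_u^n\,(x_u\,d\beta_u+d\alpha_u).
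$$

This identity is checked directly for a single step and extends by linearity. It involves no stochastic integral with respect to $x$. Both integrals tend to zero in probability, by dominated convergence for integrals against continuous semimartingales. Hence

$$
G_t^n\,(Z^n\cdot y)_t\to\beta_t\quad\text{in probability}.
$$

The left side is the same functional of $(x,y)$ in every member, and $(x,y)$ is recovered from the quadratic covariation of $X^c$. Thus the law of $X^c$ determines that of $(X^c,\beta)$.

*Necessity.* Let $s,t,E$ violate Definition 1(c). Take $x\sim\Pi$ and an independent Brownian motion $(W_1,W_2)$. Use the filtration they generate, with the event $\{x\in E\}$ added at time zero. Set $X_1^c=\int\sqrt x\,dW_1$ and $X_2^c=W_2$.

One member of $\mathcal M(\Pi)$ with these prices has $\beta=\alpha=0$. For another, let $g$ be a $C^1$ function that is positive on $(s,t)$ and zero elsewhere. Set $\beta=g\mathbf 1_{\{x\in E\}}$ and $\alpha=-\beta x$. The process $\alpha$ is a semimartingale conditionally on $\{x\in E\}\in\mathcal F_0$, and it vanishes on the complement. It is therefore a semimartingale. The two members have the same prices, but their integrated betas differ with positive probability. ∎

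### A.2 Properties of the local increments

Let $t(l)=2k(l-1)/m$ be the start of block $l$. A block has length of order $h^2$, and $hL\to4$. The price part of $\xi_l$ is $\int\phi_l\,dX$, where $\phi_l\ge0$ is a step function supported on the block. It satisfies

$$
\int\phi_l^2=1,\qquad \phi_l\le C/h,\qquad \int\phi_l\le Ch.
$$

With the sum taken over window $j$, put

$$
w_j=\frac1L\sum_l\iota_l\phi_l^2,\qquad \Lambda_j(t)=-\int_{\tau_{j-1}}^tw_j(u)\,du .
$$

Then $\int w_j=0$ and $\int|w_j|=2$. Moreover, $\Lambda_j(\tau_{j-1}+hu)\to1-|2u-1|$ uniformly on $[0,1]$. In particular, $\int\Lambda_j\sim h/2$ and $\int\Lambda_j^2\sim h/3$.

#### A.2.1 Continuous part

Let $\xi_l^c$ and $\Delta^c_{a,j}$ be computed with $X^c$ in place of $X$ and without truncation. Define

$$
u_j=\Delta_{2,j}^c-\beta_{\tau_j}\Delta_{1,j}^c .
$$

Note that beta is evaluated at the *end* of the window. Let $\mathcal G_j=\sigma(\chi_i:i\le m\tau_j)$, and let $\mathbb E_j$ be expectation given $\mathcal F_{\tau_j}\vee\mathcal G_j$. Below, "predictable" refers to this discrete filtration. Put $f=(\widetilde\Sigma_{11}\mu^\beta+\mu^{\widetilde\alpha})/2$.

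**Lemma 2.** *Under Assumptions 1 and 2, the following hold.*

*(a) $\Delta_{1,j}^c=\int\sigma_t^2w_j(t)dt+O_*(h^{1/2})$, $\ u_j=O_*(h^{1/2})$, and $\mathbb E_{j-1}u_j=O_2(h)$. The constants depend only on the moment and mixing bounds.*

*(b) $\mathbb E_{j-1}u_j=hf_{\tau_{j-1}}+o_2(h)$ and $\mathbb E_{j-1}u_j^2=h\mathcal R^2_{\tau_{j-1}}+o_2(h)$.*

*(c) Let $N=N_0+\int\pi^\top dW+N^\perp$ be a square-integrable $(\mathcal F_t)$-martingale, where $\pi$ is bounded, continuous, and adapted, and $N^\perp$ is orthogonal to $W$. Then*

$$
\sum_j\Bigl\|\mathbb E_{j-1}\bigl[u_j(N_{\tau_j}-N_{\tau_{j-1}})\bigr]-\tfrac h2\varphi_{\tau_{j-1}}\pi_{\tau_{j-1}}\Bigr\|_1\to0 .
$$

**Proof.** The coefficients in Assumption 1 are uniformly continuous in every $L^q$. This is used only to improve $O$ to $o$.

*Step 1: the noise.* We use two results on centered stationary sequences with all moments and polynomial $\rho$-mixing. Their partial sums of length $n$ are $O_*(n^{1/2})$ (Shao, 1995, Theorem 1.1). Divided by $n^{1/2}$, these sums have convergent covariances and a centered normal limit (Ibragimov, 1975).

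Let $\zeta_l$ be $\xi_l$ computed from $\chi$ alone. Then $\zeta_l=O_*(1)$. Deleting $\lfloor\sqrt k\rfloor$ terms from the start of each half-block changes $\zeta_l$ by $o_*(1)$ and makes the half-block sums asymptotically independent. Since $\psi\sim2k/3$, the pair $(\zeta_l,\zeta_{l+1})$ converges, with all moments, to two independent $N(0,3R)$ vectors.

Let $\widetilde\Sigma^m$ and $\widetilde\alpha^m$ be defined like $\widetilde\Sigma$ and $\widetilde\alpha$, with $R^m=\operatorname{Var}(\zeta_l)$ in place of $3R$.

Since $v>1/2$, we have $\rho_k=o(h)$. Suppose that $\Phi$ depends only on $\mathcal F_1$ and on the noise in window $j$ after its first block. Conditioning on $\mathcal F_1$ gives

$$
\bigl\|\mathbb E[\Phi\mid\mathcal F_1\vee\mathcal G_{j-1}]-\mathbb E[\Phi\mid\mathcal F_1]\bigr\|_2\le\rho_k\|\Phi\|_2 . \tag{A.2}
$$

Applying $\mathbb E_{j-1}$ gives the same bound for $\mathbb E_{j-1}\Phi-\mathbb E[\Phi\mid\mathcal F_{\tau_{j-1}}]$.

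Next, suppose that $\omega_l$ depends only on $\mathcal F_{t(l+1)}$ and on the noise in block $l$, and that $\mathbb E[\omega_l\mid\mathcal F_{t(l)}]=0$. Then, over a window,

$$
\Bigl\|\frac1L\sum_l\iota_l\omega_l\Bigr\|_2\le Ch^{1/2}\max_l\|\omega_l\|_2 . \tag{A.3}
$$

Indeed, the terms $\mathbb E[\omega_l\mid\mathcal F_1]$ are martingale differences. Given $\mathcal F_1$, the remainders are centered, and those in nonadjacent blocks have correlation at most $\rho_k=o(1/L)$.

*Step 2: the sampling errors.* Define

$$
\omega_{a,l}=\xi_{1,l}^c\xi_{a,l}^c-\int\phi_l^2\,\widetilde\Sigma^m_{1a},\qquad
e_{a,j}=\frac1L\sum_l\iota_l\omega_{a,l}=\Delta_{a,j}^c-\int\widetilde\Sigma_{1a}^m\,w_j .
$$

Summation by parts over block $l$ gives

$$
\xi_{a,l}^c=\int\phi_l\,\nu^{X_a^c}dW+\int\phi_l\,\mu^{X_a^c}dt+\vartheta_{a,t(l)}\zeta_{a,l}+\int\zeta_{a,l}(t)\,d\vartheta_{a,t}.
$$

Here $\zeta_{a,l}(t)=O_*(1)$ is the part of $\zeta_{a,l}$ coming from $t_i\ge t$. The last integral is taken in the filtration $\mathcal F_t\vee\sigma(\chi)$. The first and third terms are $O_*(1)$, and the other two are $O_*(h)$.

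Consider $\mathbb E[\xi_{1,l}^c\xi_{a,l}^c\mid\mathcal F_{t(l)}]$.

- Products of a price term and a noise term have mean zero.
- The product of the two martingale price terms has the same conditional mean as $\int\phi_l^2\Sigma_{1a}$.
- A martingale term times a drift term contributes $o_*(h)$, as is seen by freezing the drift at $t(l)$. The product of the drifts is $O_*(h^2)$.
- Conditioning first on $\chi$, the product of the noise parts contributes $R_{1a}^m\vartheta_{1,t(l)}\vartheta_{a,t(l)}+O_*(h^2)$. Up to $O_*(h^2)$, this is the conditional mean of $R_{1a}^m\int\phi_l^2\vartheta_1\vartheta_a$.

Hence

$$
\mathbb E[\omega_{a,l}\mid\mathcal F_{t(l)}]=o_*(h),\qquad \mathbb E[e_{a,j}\mid\mathcal F_{\tau_{j-1}}]=o_*(h). \tag{A.4}
$$

Deleting the price drift and freezing $\vartheta$ at $\tau_{j-1}$ changes each $\omega_{a,l}$ by $O_*(h^{1/2})$. What remains is a martingale difference for $\mathcal F_t\vee\sigma(\chi)$, plus $(\vartheta_1\vartheta_a)_{\tau_{j-1}}(\zeta_{1,l}\zeta_{a,l}-R^m_{1a})$. Apply Burkholder's inequality to the former, and Shao's inequality to the latter on each half-window. This gives

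$$
e_{a,j}=O_*(h^{1/2}). \tag{A.5}
$$

Since $\int\vartheta_1^2w_j=O_*(h^{1/2})$, the first claim in (a) follows.

Now freeze all coefficients at $\tau_{j-1}$, setting

$$
\bar\xi_{a,l}=\nu^{X_a^c}_{\tau_{j-1}}\!\int\phi_l\,dW+\vartheta_{a,\tau_{j-1}}\zeta_{a,l},\qquad
\bar e_{a,j}=\frac1L\sum_l\iota_l\bigl(\bar\xi_{1,l}\bar\xi_{a,l}-\widetilde\Sigma^m_{1a,\tau_{j-1}}\bigr).
$$

Each bracket is conditionally centered and differs from $\omega_{a,l}$ by $o_*(1)$. By (A.3), (A.4), and interpolation,

$$
e_{a,j}-\bar e_{a,j}=o_*(h^{1/2}).
$$

Given $\mathcal F_{\tau_{j-1}}$, the variable $\mathbb E[\bar e_{a,j}\mid\mathcal F_1]$ lies in the second Wiener chaos of $W$ on $I_j$. Thus $\bar e_{a,j}$ is conditionally orthogonal to all Wiener integrals over $I_j$. In particular,

$$
\mathbb E\bigl[(\beta_{\tau_j}-\beta_{\tau_{j-1}})\,e_{1,j}\mid\mathcal F_{\tau_{j-1}}\bigr]=o_*(h). \tag{A.6}
$$

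*Step 3: integration by parts.* By (2.2),

$$
u_j=\int\bigl\{\widetilde\alpha_t^m+(\beta_t-\beta_{\tau_j})\widetilde\Sigma_{11,t}^m\bigr\}w_j(t)\,dt+e_{2,j}-\beta_{\tau_j}e_{1,j}. \tag{A.7}
$$

The process $K_j(t)=-\int_{\tau_{j-1}}^t\widetilde\Sigma_{11}^mw_j$ is adapted and of finite variation, however rough $\sigma^2$ is. It equals $\Lambda_j(t)\widetilde\Sigma_{11,\tau_{j-1}}+o_*(1)$. Integrating by parts, with no boundary terms, yields

$$
u_j=\int_{I_j}\Lambda_j\,d\widetilde\alpha^m+\int_{I_j}K_j\,d\beta+e_{2,j}-\beta_{\tau_j}e_{1,j}.
$$

Together with (A.2) and (A.4)–(A.6), this proves (a) and the first claim in (b). It also gives $u_j=\bar u_j+o_*(h^{1/2})$, where

$$
\bar u_j=\varphi_{\tau_{j-1}}\int_{I_j}\Lambda_j\,dW+\bigl(\bar e_{2,j}-\beta_{\tau_{j-1}}\bar e_{1,j}\bigr).
$$

*Step 4: second moments.* Condition on $\mathcal F_{\tau_{j-1}}$, and evaluate all coefficients at $\tau_{j-1}$. The two parts of $\bar u_j$ are orthogonal. The first has variance $h|\varphi|^2/3+o_*(h)$.

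In the second part, Step 1 and the Gaussian fourth-moment formula give

$$
\operatorname{Var}\bigl\{\bar\xi_{1,l}(\bar\xi_{2,l}-\beta\bar\xi_{1,l})\bigr\}=\det\widetilde\Sigma+2\widetilde\alpha^2+o_*(1).
$$

Covariances between blocks come only from the products of the $\zeta$'s. They are $o_*(1)$ for adjacent blocks and $o_*(1/L)$ otherwise. Since $2/L\sim h/2$, the total variance is $h\mathcal R^2+o_*(h)$. Now (A.2) completes (b).

For (c), note that $\sum_j\|N_{\tau_j}-N_{\tau_{j-1}}\|_2=O(h^{-1/2})$. By Cauchy–Schwarz and (A.2), we may replace $u_j$ by $\mathbb E[\bar u_j\mid\mathcal F_1]$. This is a stochastic integral against $W$ over $I_j$, so $N^\perp$ does not contribute. We may also freeze $\pi$ at $\tau_{j-1}$. The second-chaos part then drops out, leaving $\varphi\pi\int\Lambda_j$. ∎

#### A.2.2 Jump part

**Lemma 3.** *Under Assumptions 1 and 2,*

$$
\Upsilon:=\sum_{j\le J}\sum_{a=1}^2|\Delta_{a,j}-\Delta_{a,j}^c|=O_*(h^{1-r-2\varpi}).
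$$

**Proof.** Let $\xi_l^d=\xi_l-\xi_l^c$. Separating the cases $|\xi_l^d|\le1/2$ and $|\xi_l^d|>1/2$, we obtain

$$
\bigl|\xi_{1,l}\xi_{a,l}\mathbf 1_{\{|\xi_l|\le L^\varpi\}}-\xi_{1,l}^c\xi_{a,l}^c\bigr|
\le CL^{2\varpi}(|\xi_l^d|\wedge1)+C|\xi_l^c|^2\mathbf 1_{\{|\xi_l^c|>L^\varpi/2\}}.
$$

The last term is $O_*(m^{-q})$ for every $q$, because $\xi_l^c=O_*(1)$. Also,

$$
|\xi_l^d|\wedge1\le|\xi_l^d|^r\le Ch^{-r}\sum_{s\text{ in block }l}|X_s-X_{s-}|^r .
$$

Sum over all blocks and divide by $L$. ∎

### A.3 A key decomposition and proof of Theorem 2

Let

$$
g_j=s_j\Delta_{1,j},\qquad Q_{i,j}=\prod_{l=i}^{j-1}(1-\lambda g_l),\qquad Q_{j,j}=1.
$$

Solving (3.2) and (3.3) gives

$$
\widehat\beta_i=\sum_{j\ge i}Q_{i,j}\lambda s_j\Delta_{2,j},\qquad D_j=h\sum_{i\le j}Q_{i,j}.
$$

Also, $Z_j\Delta_{1,j}=h+D_j-D_{j+1}$. These relations prove (3.4).

Write $\Delta_{2,j}=\beta_{\tau_j}\Delta_{1,j}+u_j+u_j'$, so that $\sum_j|u_j'|\le(1+\sup_t|\beta_t|)\Upsilon$. Summation by parts gives the exact identity

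$$
\begin{aligned}
VIB-I\beta={}&\sum_jZ_ju_j+\sum_jZ_ju_j'+\sum_jD_j(\beta_{\tau_j}-\beta_{\tau_{j-1}})-D_{J+1}\beta_{\tau_J}\\
&+\Bigl(h\sum_{j=0}^J\beta_{\tau_j}-I\beta\Bigr).
\end{aligned}\tag{A.8}
$$

**Proof of Theorem 2.** Since $\widehat\delta\ge\lambda h$, we may assume $h\le\delta/\lambda$. On $\{\widehat\delta\le\delta\}$, replace $D_j$ by the predictable variable $D_j\mathbf 1_{\{\lambda|D_j|\le\delta\}}$, and change $Z_j$ accordingly.

Split $u_j$ into its conditional mean and a martingale difference. By Lemma 2(a), the first sum in (A.8) has $L^2$ norm at most $C\delta\{Jh+(Jh)^{1/2}\}\le C\delta$. By Lemma 3, the second has norm at most $C\delta h^{1-r-2\varpi}$. The third and fourth terms have norm at most $C\delta/\lambda$. The last is the Riemann-sum error of an Itô process, with norm at most $Ch\le C\delta/\lambda$. ∎

The same bounds show that whenever $\widehat\delta=O_{\mathbb P}(h^{1-H})$,

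$$
h^{H-1}(VIB-I\beta)=\sum_jz_ju_j+o_{\mathbb P}(1),\qquad z_j=h^{H-1}Z_j. \tag{A.9}
$$

### A.4 Properties of the weights

Decreasing $\varepsilon$ if necessary, assume that $\varepsilon<\min\{H,\ 1/2-H,\ 1-r-2\varpi\}$. Let $M=\lceil h^{-H}\rceil$.

**Lemma 4.** *Under Assumptions 1–3, there are events $\Omega_m$ with $\mathbb P(\Omega_m^c)\le C_qm^{-q}$ for every $q$ and the following property. For large $m$, on $\Omega_m\cap\{A\le h^{-\varepsilon/16}\}$, for all $i\le j\le J+1$,*

$$
0<Q_{i,j}\le2\exp\Bigl\{-\frac{\kappa_H\lambda h^H(j-i)}{2A}\Bigr\},\qquad
\widehat\delta\le CAh^{1-H},\qquad \max_j|\Delta_{1,j}^c|\le2A\lambda h^H. \tag{A.10}
$$

*The constants depend only on $H,\varepsilon$ and the quantities listed in Theorem 2. Moreover, in probability,*

$$
\max_{M<j\le J}\Bigl|z_j-\frac{s_j}{\kappa_H\eta_{\tau_{j-1}}}\Bigr|\to0,\qquad
\max_{j\le J}\Bigl|h\sum_{i\le j}z_i\Bigr|\to0. \tag{A.11}
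$$

**Proof.** *Step 1: Gaussian approximation.* Let $G_j=h^{-H}\int B_t^Hw_j(t)\,dt$. This is $h^{-H}$ times an average of increments of $B^H$ of length $2kL/m$ inside $I_j$. Thus $(G_j)$ is a centered stationary Gaussian sequence with

$$
\operatorname{Var}G_j\le1,\qquad |\operatorname{Cov}(G_j,G_{j+d})|\le Cd^{2H-2}\quad(d\ge1).
$$

Its covariance matrices therefore have bounded operator norm. By self-similarity, $(G_1,G_2)$ converges in law to $(\bar G_1,\bar G_2)$. Hence $\operatorname{Var}G_1$ is bounded below, and $\kappa_m:=-\mathbb E[\operatorname{sgn}(G_1)G_2]\to\kappa_H$.

Write

$$
\Delta_{1,j}=h^H\eta_{\tau_{j-1}}G_j+\varrho_j+\varrho_j',\qquad \varrho_j'=\Delta_{1,j}-\Delta_{1,j}^c .
$$

Use Assumption 3, Lemmas 2(a) and 3, Markov's inequality, and Gaussian tails. Outside an event of probability $O(m^{-q})$ for every $q$,

$$
\max_j|\varrho_j|\le3Ah^{H+\varepsilon},\qquad \sum_j|\varrho_j'|\le h^\varepsilon,\qquad \max_j|G_j|\le\lambda. \tag{A.12}
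$$

This gives the last bound in (A.10).

*Step 2: concentration.* Call a set of at most $M$ consecutive indices a *run*. Put $\varsigma=h^{\varepsilon/4}$, and let $[x]_c$ be $x$ clipped to $[-c,c]$. For $j\ge2$, consider

$$
[G_{j-1}/\varsigma]_1,\qquad \min\{1,(2-|G_{j-1}|/\varsigma)_+\},\qquad [G_{j-1}/\varsigma]_1\,[G_j]_\lambda .
$$

Their means are $0$, $O(\varsigma)$, and $-\kappa_m+O(\lambda\varsigma)$, respectively.

The sum of each over a run is a Lipschitz function of $(G_j)$, with Euclidean constant at most $C\lambda\sqrt M/\varsigma$. By Gaussian concentration, it deviates from its mean by more than $\lambda^2\sqrt M/\varsigma$ with probability at most $2e^{-\lambda^2/C}$. Since $\varepsilon<H$, this deviation is at most $M\varsigma$ for large $m$. Let $\Omega_m$ be the event that (A.12) holds and that no such deviation occurs in any of the at most $J^2$ runs.

Work on $\Omega_m\cap\{A\le h^{-\varepsilon/16}\}$. By the second statistic, each run contains at most $CM\varsigma$ indices with $|G_{j-1}|\le\varsigma$. If $|G_{j-1}|>\varsigma$ and $s_j\ne-\operatorname{sgn}(G_{j-1})$, then

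$$
|\varrho_{j-1}'|\ge h^H(\varsigma/A-3Ah^\varepsilon)\ge h^{H+\varepsilon/2}.
$$

By (A.12), this happens for at most $h^{\varepsilon/2-H}\le M\varsigma$ indices. Hence $s_j=-[G_{j-1}/\varsigma]_1$ for all but $CM\varsigma$ indices of a run. Over every run, therefore,

$$
\Bigl|\sum s_j\Bigr|\le CM\varsigma,\qquad \Bigl|\sum(s_jG_j-\kappa_m)\Bigr|\le C\lambda M\varsigma. \tag{A.13}
$$

*Step 3: the products.* During a run, $\eta$ varies by at most $A(Mh)^\varepsilon\le CAh^{\varepsilon/2}$. By (A.12) and (A.13), for any time $t$ covered by the run,

$$
\Bigl|\sum(g_j-h^H\kappa_m\eta_t)\Bigr|\le CA\lambda\varsigma,\qquad
\sum g_j^2\le CA^2\lambda^2h^H+2h^{2\varepsilon}\le h^{\varepsilon/2}.
$$

In particular, $\max_j\lambda|g_j|\to0$. Expanding the logarithm, for $0\le j-i\le M$ and large $m$,

$$
\bigl|\log Q_{i,j}+\lambda h^H\kappa_m\eta_{\tau_{j-1}}(j-i)\bigr|\le h^{\varepsilon/8}. \tag{A.14}
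$$

Cutting a longer product into runs gives

$$
\log Q_{i,j}\le-\lambda h^H\kappa_m(j-i)/A+h^{\varepsilon/8}\{1+(j-i)/M\}.
$$

This implies the first bound in (A.10). Summing it over $i$ gives the second.

Now fix $K$ and work on $\{A\le K\}$. In $D_j=h\sum_{i\le j}Q_{i,j}$, the terms with $j-i>M$ contribute $o(h^{1-H}/\lambda)$, because $\lambda\to\infty$. For $j>M$, the other terms form an approximate geometric series by (A.14). Uniformly in such $j$,

$$
\lambda D_j=(1+o(1))\,\frac{h^{1-H}}{\kappa_H\eta_{\tau_{j-1}}}.
$$

This is the first claim in (A.11). The second follows by cutting the sum into runs and using (A.13), the uniform continuity of $1/\eta$, and $hM\to0$. ∎

### A.5 Proof of Theorem 3

Part (a) follows from (A.10) and Theorem 2.

For (b), we use (A.9) and the exponential method for stable limits; compare Jacod and Protter (2012, Section 2.2). By Lemma 4 and Riemann approximation,

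$$
h\sum_jz_j^2\mathcal R^2_{\tau_{j-1}}\to S\quad\text{in probability}. \tag{A.15}
$$

Fix $K$ and $\gamma\in\mathbb R$. Set $z_j$ to zero from the first index at which $|z_j|>K$ or $h\sum_{i\le j}z_i^2\mathcal R^2_{\tau_{i-1}}>K$. The stopped sequence $\check z_j$ is predictable and still satisfies the second claim in (A.11). Define

$$
T_j=\exp\Bigl\{\mathrm i\gamma\sum_{l\le j}\check z_lu_l+\frac{\gamma^2h}2\sum_{l\le j}\check z_l^2\mathcal R^2_{\tau_{l-1}}\Bigr\}.
$$

Then $|T_j|\le e^{\gamma^2K/2}$. By Lemma 2(a), $\|T_j-T_i\|_2\le C|\tau_j-\tau_i|^{1/2}$ and

$$
T_j-T_{j-1}=T_{j-1}\Bigl\{\mathrm i\gamma\check z_ju_j+\frac{\gamma^2\check z_j^2}2\bigl(h\mathcal R^2_{\tau_{j-1}}-u_j^2\bigr)\Bigr\}+O_*(h^{3/2}).
$$

Let $N$ be as in Lemma 2(c). By independence, it remains a martingale when the noise is added to the filtration. Multiply the last display by $N_{\tau_j}$, take expectations, and sum. With $F=Nf+\varphi\pi/2$, Lemma 2(b) and (c) give

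$$
\mathbb E[T_JN_1]-\mathbb E[N_1]=\mathrm i\gamma\,\mathbb E\Bigl[h\sum_j\check z_j\,T_{j-1}F_{\tau_{j-1}}\Bigr]+o(1). \tag{A.16}
$$

The right side vanishes because the positions oscillate. To see this, divide $[0,1]$ into $d$ equal intervals. On each, replace $T_{j-1}F_{\tau_{j-1}}$ by its first value there. The resulting $L^1$ error tends to zero as $m\to\infty$ and then $d\to\infty$. This follows from the bound on the increments of $T$, the $L^2$-continuity of $f,\varphi,\pi$, and the orthogonality of the increments of $N$. For fixed $d$, the sum $h\sum\check z_j$ over each interval is bounded and tends to zero in probability. Thus (A.16) tends to zero.

By the Kunita–Watanabe decomposition, the variables $N_1$ are dense in $L^2(\mathcal F_1)$. Hence $\mathbb E[T_J\Xi]\to\mathbb E[\Xi]$ for every bounded $\mathcal F_1$-measurable $\Xi$.

Let $E_K=\{S<K,\ CA<K\}$, with $C$ from (A.10). The probability that $E_K$ occurs and stopping takes place tends to zero. Replace $\Xi$ by $\Xi\,\mathbf 1_{E_K}e^{-\gamma^2S/2}$ and use (A.15). We obtain

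$$
\mathbb E\Bigl[\Xi\,\mathbf 1_{E_K}\exp\Bigl(\mathrm i\gamma\sum_jz_ju_j\Bigr)\Bigr]\to\mathbb E\bigl[\Xi\,\mathbf 1_{E_K}e^{-\gamma^2S/2}\bigr].
$$

Letting $K\to\infty$ proves the stable convergence. ∎

For Remark 4, note that (A.5) and Lemmas 3 and 4 do not use the dynamics of $\beta$ or $\alpha$. Under the condition in that remark, (A.7) gives $u_j=O_*(h^{H'})$. Bounding each term of (A.8) by the triangle inequality then gives $O_{\mathbb P}(h^{H'-H})$.

### A.6 Proof of Proposition 1

Let $\mathcal E_j=\widehat\beta_{j+1}-\beta_{\tau_j}$. By (3.2),

$$
h^{2H-2}\widehat S=\sum_jz_j^2\bigl(u_j+u_j'-\mathcal E_j\Delta_{1,j}\bigr)^2 .
$$

The martingale $\sum_j\check z_j^2(u_j^2-\mathbb E_{j-1}u_j^2)$ has variance $O(h)$. Hence Lemma 2(b) and (A.15) give $\sum_jz_j^2u_j^2\to S$. Since $\max_j|z_j|=O_{\mathbb P}(1)$ and $\sum_j|u_j'|\to0$, it remains to prove that $\sum_j\mathcal E_j^2\Delta_{1,j}^2\to0$.

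We have $\mathcal E_J=-\beta_{\tau_J}$ and

$$
\mathcal E_{j-1}=(1-\lambda g_j)\mathcal E_j+\bigl\{\lambda s_j(u_j+u_j')+\beta_{\tau_j}-\beta_{\tau_{j-1}}\bigr\}.
$$

By Lemmas 2(a) and 3, the term in braces equals $d_j+d_j'$. Here the $d_j=O_*(\lambda h^{1/2})$ are martingale differences and $\sum_j|d_j'|=O_{\mathbb P}(\lambda)$. With $d_{J+1}'=-\beta_{\tau_J}$,

$$
\mathcal E_{j-1}=\sum_{l=j}^JQ_{j,l}\,d_l+\sum_{l=j}^{J+1}Q_{j,l}\,d_l' .
$$

On $\Omega_m\cap\{A\le K\}$, (A.10) gives $0<Q_{j,l}\le\bar Q_{l-j}$. The sequence $\bar Q$ is deterministic, with $\bar Q_i\le2$ and $\sum_i\bar Q_i^2=O(h^{-H})$.

For fixed $j$, the weight $Q_{j,l}$ is predictable in $l$. After clipping it at $\bar Q_{l-j}$, Burkholder's inequality shows that the first sum is $O_*(\lambda h^{(1-H)/2})$. The second sum is bounded by the convolution of $\bar Q$ with $|d'|$. Using Young's inequality for that convolution, we obtain

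$$
\sum_j\mathcal E_j^2=O_{\mathbb P}(\lambda^2h^{-H}),\qquad \max_j|\mathcal E_j|=O_{\mathbb P}(\lambda).
$$

Finally, by (A.10) and Lemma 3,

$$
\sum_j\mathcal E_j^2\Delta_{1,j}^2\le2\max_j|\Delta_{1,j}^c|^2\sum_j\mathcal E_j^2+2\Upsilon^2\max_j\mathcal E_j^2
=O_{\mathbb P}(\lambda^4h^H+\lambda^2h^{2\varepsilon}).
$$

This tends to zero. The studentized limit follows from stable convergence. ∎

### A.7 Proof of Theorem 4

**Lemma 5.** *Consider two continuous Gaussian martingales started at zero, with deterministic spot covariances $\Sigma,\Sigma'\succeq cI_2$, where $0<c\le1$. Observe them at $t_1,\ldots,t_m$ with i.i.d. $N(0,I_2)$ noise. The total variation distance between the two laws is at most $Cc^{-1}m^{1/4}\|\Sigma-\Sigma'\|_{L^2[0,1]}$. Without noise, the bound holds with $m^{1/2}$ in place of $m^{1/4}$.*

**Proof.** The vector $(Y_1,Y_2-Y_1,\ldots,Y_m-Y_{m-1})$ of successive observation differences has covariance

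$$
\mathbf C=\operatorname{diag}\Bigl(\int_{t_{i-1}}^{t_i}\Sigma\Bigr)+\mathbf T\otimes I_2 .
$$

Here $\mathbf T$ is tridiagonal, with diagonal $(1,2,\ldots,2)$ and off-diagonal entries $-1$. Its eigenvalues are $4\sin^2(\theta_l/2)$, where $\theta_l=(2l-1)\pi/(2m+1)$. Its unit eigenvectors have entries $2(2m+1)^{-1/2}\cos\{(i-1/2)\theta_l\}$. Thus $\mathbf B=(m^{-1}I+\mathbf T)^{-1}$ satisfies

$$
(\mathbf B^2)_{ii}\le\frac Cm\sum_{l\ge1}\Bigl(\frac1m+\frac{l^2}{m^2}\Bigr)^{-2}\le Cm^{3/2}.
$$

The matrix $\mathbf D=\mathbf C'-\mathbf C$ is block diagonal, and $\|\mathbf D\|_F^2\le m^{-1}\|\Sigma-\Sigma'\|_{L^2}^2$. Since $\mathbf C^{-1}\preceq c^{-1}\mathbf B\otimes I_2$,

$$
\|\mathbf C^{-1/2}\mathbf D\mathbf C^{-1/2}\|_F^2\le c^{-2}\operatorname{tr}\{(\mathbf B^2\otimes I_2)\mathbf D^2\}\le Cc^{-2}m^{1/2}\|\Sigma-\Sigma'\|_{L^2}^2 .
$$

The distance between the centered Gaussian laws is at most $\frac32\|\mathbf C^{-1/2}\mathbf D\mathbf C^{-1/2}\|_F$ (Devroye et al., 2018, Theorem 1.1). Without noise, $\mathbf B=mI$. ∎

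**Proof of Theorem 4.** Write $x=\sigma^2$. Given $(x,\alpha)$, the prices under $\mathbb P_b$ are Gaussian with spot covariance

$$
\Sigma(x,y)=\begin{pmatrix}x&y\\ y&1+y^2/x\end{pmatrix},\qquad y=\alpha+bx .
$$

Let $\bar x$ be the piecewise linear interpolation of $x$ with mesh $1/L$. Assumption 3 and $\mathbb E(B_t^H-B_s^H)^2=|t-s|^{2H}$ give

$$
\|x-\bar x\|_{L^2}=O_{\mathbb P}(L^{-H}),\qquad \|\bar x'\|_{L^2}=O_{\mathbb P}(L^{1-H}).
$$

Let $\mathbb P'$ be the joint law of $x$ and the observations when $y=\alpha+b\bar x$. Given $x$, the Cameron–Martin formula and Pinsker's inequality bound the distance between $\mathbb P_0$ and $\mathbb P'$ by

$$
b\,\bigl(x_0^2+\|\bar x'\|_{L^2}^2\bigr)^{1/2}.
$$

Given $(x,\alpha)$, Lemma 5 bounds the distance between $\mathbb P'$ and $\mathbb P_b$ by $A'bL\|x-\bar x\|_{L^2}$. Here $A'$ is a finite function of $\sup x$, $\sup(1/x)$, and $\sup|\alpha|$.

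The distance between $\mathbb P_0$ and $\mathbb P_b$ is therefore at most $\mathbb E[1\wedge bL^{1-H}A_m]$, for a tight sequence $A_m$ that does not depend on $b$. Take $b=2c\,m^{-(1-H)/4}$, with $c$ so small that this is at most $1/2$. For any estimator, the probabilities of an error of at least $b/2$ under the two laws then sum to at least $1/2$. ∎

### A.8 Proof of Theorem 5

Choose $\varepsilon'\in(0,\varepsilon/16)$ so small that $\delta=Ch^{1-H-\varepsilon'}$ satisfies $n\delta^2\to0$. By Assumption 4(c), with probability tending to one, $A\le h^{-\varepsilon'}$ on all $n$ days. Lemma 4 and a union bound then give $\widehat\delta\le\delta$ on all days. By Theorem 2,

$$
\frac1n\sum_{i=1}^n(VIB_i-I\beta_i)^2=O_{\mathbb P}(\delta^2).
$$

Let $\mathcal L_n(\theta)=n^{-1}\sum_{i\le n}\{I\beta_i-\mathfrak h_i(\theta)\}^2$, and let $\widehat{\mathcal L}_n$ be its feasible version. The residual and its first two derivatives in $\theta$ are affine filters of the input series. By Assumption 4(a), their coefficients decay geometrically, uniformly on $\Theta$. Young's inequality and Cauchy–Schwarz give

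$$
\sup_\Theta\bigl|\partial_\theta^{\,d}(\widehat{\mathcal L}_n-\mathcal L_n)\bigr|=O_{\mathbb P}(\delta+n^{-1})=o_{\mathbb P}(n^{-1/2}),\qquad d=0,1,2,
$$

where the term $n^{-1}$ accounts for the initial values.

By the uniform ergodic theorem, $\mathcal L_n(\theta)$ converges uniformly to $\mathbb E\,\mathfrak e_1^2+\mathbb E\{\mathfrak h_1(\theta)-\mathfrak h_1(\theta_0)\}^2$. Its Hessian converges uniformly to a continuous limit that equals $2\mathcal I$ at $\theta_0$. Hence $\widehat\theta\to\theta_0$ in probability. A Taylor expansion of the first-order condition gives

$$
\sqrt n\,(\widehat\theta-\theta_0)=\mathcal I^{-1}\frac1{\sqrt n}\sum_{i=1}^n\mathfrak e_i\,\dot{\mathfrak h}_i+o_{\mathbb P}(1).
$$

The summands are stationary, ergodic, square-integrable martingale differences. Their normalized sum is asymptotically centered normal, with the covariance of one summand (Billingsley, 1961). ∎
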